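# A Short Proof of Convergence for Chebyshev Consensus with Switching Symmetric Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montijano, Montijano and Sagues proved that their Chebyshev consensus iteration converges under arbitrary switching of symmetric weight matrices, provided that its two parameters satisfy an inequality involving the extreme eigenvalues. We give a short proof of this theorem, with an explicit error bound. Two consecutive errors are taken as the real and imaginary parts of one complex vector. The recurrence then has order one, and the triangle inequality gives the result. The same identity yields a weaker sufficient condition: the disc spanned by the eigenvalue bounds lies inside the ellipse of convergence of the fixed case. For bounds $|\lambda_{\min}|\le\lambda_{\max}<1$ and large networks, this condition is necessary in the worst case, except possibly when the disc is tangent to the ellipse.

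**Index Terms:** Chebyshev polynomials, distributed consensus, switching topology.

## I. Introduction

Chebyshev polynomials [1] are the classical means of accelerating a linear iteration whose spectrum is approximately known, in both symmetric [2] and non-symmetric problems [3]. Distributed consensus is one such iteration. A group of agents seeks a common value by repeatedly averaging with neighbors, and on a poorly connected network this takes many rounds.

On a fixed network, the number of rounds can be reduced by optimizing the weights [4], storing a previous state [5], or applying a polynomial filter [6]. Chebyshev polynomials are used for this purpose in [7] and [8]. All these methods can be analyzed one eigenvalue at a time.

That is no longer possible when the network changes, since the weight matrices need not commute. Some works recover acceleration by restricting the changes, for instance through a persistent connected subgraph [9], or through slow variation and restarts [10]. The main result of Montijano, Montijano and Sagues [8, Theorem 5.5] allows arbitrary switching among connected graphs with symmetric weights, and restricts the parameters instead. Its proof, the only one we know, follows the error through a sequence of eigenbases and compares it with an auxiliary scalar difference equation.

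Related questions have been studied outside consensus. Golub and Overton [11] bound the error of a Chebyshev iteration with inexact steps. For the heavy-ball method, whose coefficients are constant, Ugrinovskii, Petersen and Shames [12] obtain convergence regions from the circle criterion. Rotating planar trajectories provide the worst cases in [13] and [14].

In this paper we prove the theorem of [8] in full from the identity
$$z(n+1)=(M+iI)\,z(n)+M\,\overline{z(n)},$$
where $M$ is the current shifted weight matrix and $z(n)$ holds two consecutive scaled errors. The constant $\sqrt{\mu^2+1}+\mu$ of the theorem is then the sum of the norm bounds for the two coefficients. The change of variable is a vector form of the complex Prüfer variables used for Jacobi recursions (see [15]), and the estimate is the familiar one for a real-linear map $z\mapsto\alpha z+\beta\bar z$ [16]. Our contribution is their application to this theorem, together with the refinements that follow.

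Sections II and III fix the notation and recall the algorithm. Section IV covers fixed topologies. Section V proves the main theorem (Theorem 5.2) and then sharpens it. Section VI gives an example and Section VII concludes. The proof of Theorem 5.2 uses only (1), (3) and the definition of the algorithm. Proofs of the side results that would interrupt the reading are in the Appendix. References to numbered statements of [8] follow its arXiv version.

## II. Background on Chebyshev Polynomials and Consensus

The Chebyshev polynomials of the first kind are defined by
$$T_0(x)=1,\qquad T_1(x)=x,\qquad T_n(x)=2xT_{n-1}(x)-T_{n-2}(x).\tag{1}$$
For $z\in\mathbb C$, let $\tau(z)$ be a root of $\tau+\tau^{-1}=2z$ with $|\tau|\le1$. Then
$$T_n(z)=\tfrac12\big(\tau(z)^n+\tau(z)^{-n}\big),\tag{2}$$
because the right side satisfies (1). For real $s>1$ we have $\tau(s)=s-\sqrt{s^2-1}=e^{-\operatorname{arcosh}s}$, and therefore
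$$\tfrac12\,\tau(s)^{-n}\le T_n(s)\le\tau(s)^{-n}.\tag{3}$$
The level sets of $|\tau|$ are ellipses with foci $\pm1$. In particular, $|\tau(z)|>\tau(s)$ holds exactly on
$$E=\Big\{z:\ \frac{(\operatorname{Re}z)^2}{s^2}+\frac{(\operatorname{Im}z)^2}{s^2-1}<1\Big\},\tag{4}$$
and $|\tau(z)|<\tau(s)$ outside the closure of $E$.

We consider $N\ge2$ agents with joint state $x(n)\in\mathbb R^N$. Round $n$ uses a real weight matrix $A(n)$ with $A(n)\mathbf 1=\mathbf 1$, whose off-diagonal entries vanish outside the current communication graph. Consensus means that $x(n)$ tends to a multiple of $\mathbf 1$. Norms are Euclidean, and $\mathbf 1^\perp$ is the space of real or complex vectors with zero sum.

## III. The Chebyshev Consensus Algorithm

Choose parameters $-1<\lambda_m<\lambda_M<1$ and put
$$c=\frac{2}{\lambda_M-\lambda_m},\qquad d=\frac{\lambda_M+\lambda_m}{\lambda_M-\lambda_m},\qquad s=c-d>1,\qquad M(n)=cA(n)-dI.\tag{5}$$
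The algorithm of [8], with denominators cleared, is
$$\begin{aligned}T_1(s)\,x(1)&=M(1)\,x(0),\\ T_n(s)\,x(n)&=2T_{n-1}(s)\,M(n)\,x(n-1)-T_{n-2}(s)\,x(n-2),\qquad n\ge2.\end{aligned}\tag{6}$$
Since $M(n)\mathbf 1=s\mathbf 1$, it follows from (1) that every constant sequence $x(n)=\gamma\mathbf 1$ solves (6).

## IV. Analysis with a Fixed Topology

If $A(n)=A$ for all $n$, then $x(n)=T_n(cA-dI)\,x(0)/T_n(s)$. We recall two results of [8] for this case. The first is classical in substance [3] and explains the role of $E$. For the second, a hyperbolic addition formula replaces the case analysis of [8].

**Theorem 4.1 (Convergence; [8, Theorem 4.1]).** *Let $A$ be diagonalizable, and let $1$ be a simple eigenvalue with left eigenvector $w_1$. Suppose that $c\lambda-d\in E$ for every other eigenvalue $\lambda$. For real $\lambda$, this means $\lambda_m+\lambda_M-1<\lambda<1$. Then $x(n)\to(w_1^Tx(0)/w_1^T\mathbf 1)\mathbf 1$, and the error is at most a constant times $\max_{\lambda\ne1}|T_n(c\lambda-d)|/T_n(s)$.*

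**Proof.** See the Appendix.

Suppose now that the eigenvalues other than $1$ are real, with extremes $-1<\lambda_N<\lambda_2<1$. The convergence factor defined in [8] can be written as
$$\nu(c,d)=\frac{\tau(s)}{\tau(t)},\qquad t=\max\{1,\ |c\lambda_2-d|,\ |c\lambda_N-d|\}.\tag{7}$$

**Theorem 4.2 (Best parameters; [8, Theorem 4.2]).** *In this situation, $\nu(c,d)$ is minimal exactly when $\lambda_m=\lambda_N$ and $\lambda_M=\lambda_2$.*

**Proof.** See the Appendix.

## V. Analysis with a Switching Topology

**Assumption 5.1 (Symmetric weights).** *Every $A(n)$ is real and symmetric, satisfies $A(n)\mathbf 1=\mathbf 1$, and has all its eigenvalues on $\mathbf 1^\perp$ in a fixed interval $[\lambda_{\min},\lambda_{\max}]$.*

The matrices of [8, Theorem 5.5] satisfy this assumption, with $\lambda_{\min}$ and $\lambda_{\max}$ as defined there. We do not need the further conditions that [8] imposes on their entries. Write
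$$a=c\lambda_{\min}-d,\qquad b=c\lambda_{\max}-d,\qquad \mu=\max\{|a|,|b|\},\qquad \kappa(\mu)=\sqrt{\mu^2+1}+\mu,$$
and let $x^*=(\mathbf 1^Tx(0)/N)\mathbf 1$. The function $\kappa$ is called $\kappa_1$ in [8].

**Theorem 5.2 (Main theorem).** *Under Assumption 5.1, iteration (6) satisfies*
$$\|x(n)-x^*\|\le2\,\big(\kappa(\mu)\,\tau(s)\big)^n\,\|x(0)-x^*\|,\qquad n\ge1.\tag{8}$$
*In particular, the agents converge to the average of their initial values whenever*
$$\kappa(\mu)\,\tau(c-d)<1.\tag{9}$$

**Proof.** Let $e(n)=T_n(s)(x(n)-x^*)$. The constant sequence $x^*$ solves (6), so
$$e(1)=M(1)e(0),\qquad e(n+1)=2M(n+1)e(n)-e(n-1).\tag{10}$$
Each $M=M(n)$ is symmetric and preserves $\mathbf 1^\perp$, which thus contains every $e(n)$. On $\mathbf 1^\perp$ the eigenvalues of $M$ lie in $[-\mu,\mu]$, so there $\|M\|\le\mu$ and $\|M+iI\|\le\sqrt{\mu^2+1}$.

Put $z(n)=e(n)+i\,e(n-1)$. Then (10) reads
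$$z(1)=(M(1)+iI)\,e(0),\qquad z(n+1)=(M(n+1)+iI)\,z(n)+M(n+1)\,\overline{z(n)},\tag{11}$$
because $z(n)+\overline{z(n)}=2e(n)$ and $iz(n)=ie(n)-e(n-1)$. By the triangle inequality, each step multiplies the norm by at most $\sqrt{\mu^2+1}+\mu=\kappa(\mu)$. Hence $\|e(n)\|\le\|z(n)\|\le\kappa(\mu)^n\|e(0)\|$. Dividing by $T_n(s)\ge\frac12\tau(s)^{-n}$ gives (8). ∎

The parameter rules of [8, Corollaries 5.6 and 5.7] follow at once.

**Corollary 5.3.** *Condition (9) is equivalent to $1+\mu^2<s^2$. Under Assumption 5.1, consensus is therefore reached in each of these cases:*

1. *$\lambda_m=-\lambda_M$ and $\lambda_M^2+\max\{\lambda_{\min}^2,\lambda_{\max}^2\}<1$;*
2. *$\lambda_m+\lambda_M=\lambda_{\min}+\lambda_{\max}$ and $(\lambda_M-\lambda_m)^2<4(1-\lambda_{\max})(1-\lambda_{\min})$.*

**Proof.** As $\kappa(\mu)=e^{\operatorname{arsinh}\mu}$, condition (9) says that $\operatorname{arsinh}\mu<\operatorname{arcosh}s$. Taking $\cosh$ gives the equivalence. With $g=(\lambda_m+\lambda_M)/2$, division by $c^2$ turns $1+\mu^2<s^2$ into
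$$\tfrac14(\lambda_M-\lambda_m)^2+\max\{(\lambda_{\min}-g)^2,(\lambda_{\max}-g)^2\}<(1-g)^2.$$
Now take $g=0$ or $g=(\lambda_{\min}+\lambda_{\max})/2$. ∎

**Remark 5.4.** The scaling (10) and the final division by $T_n(s)$ are taken from [8]. Between these two steps, [8] expands the error in a new eigenbasis at every round and tracks the transition matrices. It then majorizes the coefficients by a second order scalar recurrence and solves that recurrence, with $\kappa$ as a characteristic root. The eigenbases could be removed from that argument, but the scalar comparison is its core. Identity (11) replaces both.

We also avoid [8, Proposition 5.2], which states that an alternating sequence maximizes the scalar recurrence. That statement needs an additional hypothesis. On $[-\frac12,2]$, the alternating sequence $2,-\frac12$ gives the value $-3$ at the second step, whereas the sequence $2,2$ gives $7$.

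The proof of Theorem 5.2 measures the eigenvalues of $M(n)$ from the point $0$. Any other point of $(-1,1)$ can be used instead, and this improves the condition. Let $D$ be the closed disc in $\mathbb C$ with diameter $[a,b]$. Its center is $p=(a+b)/2$ and its radius is $r=(b-a)/2$.

**Theorem 5.5 (Disc condition).** *Let Assumption 5.1 hold. For every $m\in(-1,1)$, the bound (8) remains valid with $\mu$ replaced by*
$$\mu_m=\frac{\max\{|a-m|,|b-m|\}}{\sqrt{1-m^2}}.$$
*Consequently, $x(n)\to x^*$ geometrically whenever $D\subset E$.*

**Proof.** Put $\sigma=\sqrt{1-m^2}$, $\zeta=m+i\sigma$ and $K(n)=(M(n)-mI)/\sigma$. The eigenvalues of $K(n)$ on $\mathbf 1^\perp$ lie in $[-\mu_m,\mu_m]$. Define
$$z(n)=e(n)-\bar\zeta\,e(n-1),\qquad v(n)=-i\zeta\,z(n).$$
Then $\|v(n)\|=\|z(n)\|$, $iv(n)=\zeta e(n)-e(n-1)$ and $\operatorname{Re}v(n)=\sigma e(n)$. So (10) becomes
$$z(1)=\sigma(K(1)+iI)\,e(0),\qquad z(n+1)=(K(n+1)+iI)\,v(n)+K(n+1)\,\overline{v(n)}.$$
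As before, $\sigma\|e(n)\|\le\|z(n)\|\le\sigma\,\kappa(\mu_m)^n\|e(0)\|$, which proves the bound.

Now let $D\subset E$. By the equivalence in Corollary 5.3, it suffices to find $m$ with $\mu_m^2<s^2-1$.

- If $|p|\le1/s$, take $m=p$. The point $ps^2+i\sqrt{(s^2-1)(1-p^2s^2)}$ lies on the boundary of $E$, hence outside $D$. Its squared distance to $p$ is $(s^2-1)(1-p^2)$. Therefore $\mu_m^2=r^2/(1-p^2)<s^2-1$.
- If $p>1/s$, take $m=1/s$. Since $b<s$, we get $\sigma\mu_m=b-1/s<s-1/s=\sigma\sqrt{s^2-1}$. The case $p<-1/s$ is symmetric. ∎

The coefficients of (6) tend to those of a heavy-ball iteration, and for that limit $D\subset E$ is the circle criterion used in [12]. Here it is proved directly for (6). The next result shows that it cannot be relaxed in general.

**Theorem 5.6 (Sharpness).** *Suppose that $|\lambda_{\min}|\le\lambda_{\max}<1$ and that $D$ contains a point outside the closure of $E$. Then, for every sufficiently large $N$, there are an initial state and stochastic matrices satisfying Assumption 5.1, with all entries at least $(1-\lambda_{\max})/N$, for which $x(n)$ is unbounded.*

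**Proof.** See the Appendix.

**Remark 5.7.** The matrices in Theorem 5.6 also satisfy the hypotheses on the weights in [8, Assumption 5.1]. Their graph is complete and only the weights switch, so a prescribed family of sparse graphs may allow more parameters. We make no claim for the case in which $D$ touches the boundary of $E$ from inside.

## VI. An Example

The illustrative network of [8, Section VI] has $\lambda_{\max}=0.9477$ and $\lambda_{\min}=-0.1922$. Take $\lambda_m=-\lambda_M$. Condition (9) then requires $\lambda_M<0.3191\ldots$

For $\lambda_M=3/4$ we have $s=4/3$, $a=-0.2562\ldots$ and $b=1.2636$. The choice $m=1/2$ gives $\mu_m^2<0.7775<7/9=s^2-1$. By Theorem 5.5, convergence is still guaranteed under arbitrary switching within these spectral bounds.

For $\lambda_M=0.8$ we have $|p|<1/s$ and $r^2>0.50>0.44>(s^2-1)(1-p^2)$. A boundary point of $E$ thus lies in the interior of $D$, and Theorem 5.6 applies. The convergence observed in [8] for this value cannot be deduced, for all network sizes, from the two spectral bounds alone.

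## VII. Conclusions

We have proved the switching theorem of [8] by joining two consecutive errors in a complex vector and applying the triangle inequality. For symmetric weights, the same identity shows that the iteration converges whenever the disc spanned by the spectral bounds lies in the ellipse of the fixed case. When $|\lambda_{\min}|\le\lambda_{\max}<1$ and the disc leaves the closed ellipse, the iteration can diverge on large networks.

## Appendix

### A. Proof of Theorem 4.1

Write $x(0)=\sum_\lambda v_\lambda$, summed over the distinct eigenvalues, with $Av_\lambda=\lambda v_\lambda$. Since $w_1^Tv_\lambda=0$ for $\lambda\ne1$, we have $v_1=(w_1^Tx(0)/w_1^T\mathbf 1)\mathbf 1$. Moreover,
$$x(n)-v_1=\sum_{\lambda\ne1}\frac{T_n(c\lambda-d)}{T_n(s)}\,v_\lambda .$$
This gives the error bound. By (2) and (3), each coefficient has modulus at most $2\big(\tau(s)/|\tau(c\lambda-d)|\big)^n$, which tends to zero because $c\lambda-d\in E$. ∎

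### B. Proof of Theorem 4.2

The parameters $\lambda_m=\lambda_N$, $\lambda_M=\lambda_2$ give $\nu=\tau(s^*)<1$, where $s^*=1+2(1-\lambda_2)/(\lambda_2-\lambda_N)$.

Take any parameters with $\nu<1$. Then $s=\cosh\alpha$ and $t=\cosh\beta$ with $0\le\beta<\alpha$, and $\nu=e^{\beta-\alpha}=\tau(\cosh(\alpha-\beta))$. The numbers $y_N=c\lambda_N-d$ and $y_2=c\lambda_2-d$ satisfy $-t\le y_N<y_2\le t$. Hence
$$s^*=1+\frac{2(s-y_2)}{y_2-y_N}\ \ge\ \frac st=\cosh(\alpha-\beta)+\sinh(\alpha-\beta)\tanh\beta\ \ge\ \cosh(\alpha-\beta).$$
As $\tau$ decreases on $[1,\infty)$, we obtain $\nu\ge\tau(s^*)$. Equality forces $t=1$, $y_2=1$ and $y_N=-1$, that is, $\lambda_M=\lambda_2$ and $\lambda_m=\lambda_N$. ∎

### C. Proof of Theorem 5.6

We use reflections of a regular polygon to imitate a complex eigenvalue. The construction is in the spirit of the rotating trajectories of [13], [14].

The closure of $E$ is convex, so some point $w=p+re^{i\psi}$ on the boundary of $D$ lies outside it. Put $\rho=1/\tau(w)$. Then $2w=\rho+1/\rho$ and $|\rho|>1/\tau(s)>1$.

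*The matrices.* Label the agents modulo $N\ge3$. Define symmetric permutation matrices by $(\Pi_kx)_j=x_{k-j}$, and set
$$A_k=\frac{1-\lambda_{\max}}{N}\,\mathbf 1\mathbf 1^T+\frac{\lambda_{\max}+\lambda_{\min}}2\,I+\frac{\lambda_{\max}-\lambda_{\min}}2\,\Pi_k.$$
These matrices are symmetric and stochastic, with entries at least $(1-\lambda_{\max})/N$. On $\mathbf 1^\perp$ their eigenvalues are $\lambda_{\min}$ and $\lambda_{\max}$, and $cA_k-dI$ acts as $pI+r\Pi_k$.

*The switching rule.* Let $\omega=e^{2\pi i/N}$. For $\xi\in\mathbb C$, let $u(\xi)\in\mathbf 1^\perp$ have entries $\operatorname{Re}(\xi\omega^j)$. Then $\|u(\xi)\|=\sqrt{N/2}\,|\xi|$ and $\Pi_ku(\xi)=u(\omega^{-k}\bar\xi)$. For any $\xi$ we can choose $k$ so that $\omega^{-k}\bar\xi=e^{i\psi'}\xi$ with $|\psi'-\psi|\le\pi/N$.

Start from $x(0)=u(1)$, so that $x^*=0$. At each round, make this choice of $k$ for the latest error. By (10), $e(n)=u(\xi_n)$, where
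$$\xi_0=1,\qquad\xi_1=w_1,\qquad\xi_{n+1}=2w_{n+1}\xi_n-\xi_{n-1},$$
and $2|w_n-w|\le\delta:=2\pi r/N$ for all $n$.

*Growth.* Put $f_n=\xi_n-\xi_{n-1}/\rho$ and $g_n=\xi_n-\rho\,\xi_{n-1}$. With $\eta_n=2(w_{n+1}-w)\xi_n$, we have
$$f_{n+1}=\rho f_n+\eta_n,\qquad g_{n+1}=g_n/\rho+\eta_n,\qquad(\rho-1/\rho)\,\xi_n=\rho f_n-g_n/\rho.$$
Suppose that $|g_n|\le2|f_n|$. Then $|\xi_n|\le C|f_n|$ with $C=(|\rho|+2)/|\rho-1/\rho|$, and so
$$|f_{n+1}|\ge(|\rho|-C\delta)|f_n|,\qquad|g_{n+1}|\le(2/|\rho|+C\delta)|f_n|.$$
For large $N$ we have $2/|\rho|+C\delta\le2(|\rho|-C\delta)$, so the inequality $|g_n|\le2|f_n|$ passes from $n$ to $n+1$. For large $N$ it also holds at $n=1$ with $f_1\ne0$, because $f_1$ and $-g_1$ both tend to $(\rho-1/\rho)/2\ne0$ as $\delta\to0$.

Thus $|f_n|\ge(|\rho|-C\delta)^{n-1}|f_1|$. Take $N$ so large that also $|\rho|-C\delta>1/\tau(s)$. Then (3) gives $|f_n|/T_n(s)\to\infty$. Since $T_n(s)$ increases with $n$,
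$$\|x(n)\|+\|x(n-1)\|\ \ge\ \sqrt{N/2}\ \frac{|\xi_n|+|\xi_{n-1}|}{T_n(s)}\ \ge\ \frac{|f_n|}{T_n(s)}\ \longrightarrow\ \infty.$$
Hence $x(n)$ is unbounded. ∎
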